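\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newenvironment{pf}{\par\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\title{A Short Complexity Proof for a Proximal Method of Multipliers in Weakly Convex Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small
\textbf{Abstract.}
We give a short proof of the $\mathcal O(T^{-1/4})$ expected rates for stationarity, constraint violation and complementarity that Zhang, Liu, Xiao and Zhang obtained for their method PMQSopt. The main difficulty is to bound the multipliers. We show that the excess of a primal-dual potential over a fixed level satisfies a one-step recursion, and that squaring this recursion gives the bound. No multi-step drift lemma, tail estimate or convexity of the subproblem is used, and the resulting constants are no larger than the original ones. The same recursion gives the rates with probability at least $1-e^{-\sqrt T}$. The printed statement of the original theorem omits a squared diameter from the condition on the Slater margin that is used in its proof. We show that the theorem is false without this factor, and we prove it under a condition weaker than the corrected one.}
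\end{center}

\section{Introduction}

This paper is concerned with the expectation-constrained program
\begin{equation}\label{eq:P}
\min_{x\in X_0}\ f(x)=\E[F(x,\xi)]\qquad{\rm s.t.}\qquad g_i(x)=\E[G_i(x,\xi)]\le0,\quad i=1,\ldots,p.
\end{equation}
The set $X_0\subset\R^n$ is nonempty, closed and convex, and $\xi$ takes values in a set $\Xi$. The functions $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ are differentiable on an open convex set $\mathcal O_0\supset X_0$ and have finite expectations. With $G=(G_1,\ldots,G_p)$ and $g=(g_1,\ldots,g_p)$, the Lagrangian and its sampled version are
\[
L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad \mathcal L(x,\lambda;\xi)=F(x,\xi)+\langle\lambda,G(x,\xi)\rangle .
\]

For convex problems, Neely and Yu \cite{NY} and Yu, Neely and Wei \cite{YNW} bound the multipliers of a primal-dual method by studying their drift over long windows of iterations. Zhang, Zhang and Wu \cite{ZZW} carry this technique over to a stochastic version of Rockafellar's proximal method of multipliers \cite{Rock}.

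For weakly convex problems without functional constraints, Davis and Drusvyatskiy \cite{DD} analyze stochastic subgradient steps through the Moreau envelope. Zhang, Liu, Xiao and Zhang \cite{ZLXZ} combine the two techniques to analyze a method for \eqref{eq:P} called PMQSopt. Their deterministic companion paper \cite{QPALM} also uses a multi-step drift lemma. Tang, Wang and Zhang \cite{TWZ} extend the method to equality constraints.

Our aim is a simpler proof of the main result \cite[Theorem 3.2]{ZLXZ}. We first recall the method. At a point $x^t$ and a sample $\xi_t$ it forms the models
\begin{align*}
q_0^t(x)&=F(x^t,\xi_t)+\langle\nabla_xF(x^t,\xi_t),x-x^t\rangle+\tfrac12\langle\Sigma_0^t(x-x^t),x-x^t\rangle,\\
q_i^t(x)&=G_i(x^t,\xi_t)+\langle\nabla_xG_i(x^t,\xi_t),x-x^t\rangle+\tfrac12\langle\Sigma_i^t(x-x^t),x-x^t\rangle,\quad i=1,\ldots,p.
\end{align*}
We write $q^t=(q_1^t,\ldots,q_p^t)$, and $[\cdot]_+$ for the componentwise positive part.

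\medskip\noindent{\bf PMQSopt} \cite{ZLXZ}
\begin{description}
\item[Step 0] Fix $x^1\in X_0$, $\lambda^1=0$ and $\sigma,\alpha,\tau>0$. Perform Steps 1 and 2 for $t=1,\ldots,T$.
\item[Step 1] Draw $\xi_t$, choose symmetric $\Sigma_1^t,\ldots,\Sigma_p^t$, and put $\Sigma_0^t=\tau I-\sum_{i=1}^p\lambda_i^t\Sigma_i^t$.
\item[Step 2] Compute
\begin{align}
x^{t+1}&\in\mathop{\rm argmin}_{x\in X_0}\Big\{q_0^t(x)+\frac1{2\sigma}\big\|[\lambda^t+\sigma q^t(x)]_+\big\|^2+\frac\alpha2\|x-x^t\|^2\Big\},\label{eq:x}\\
\lambda^{t+1}&=[\lambda^t+\sigma q^t(x^{t+1})]_+.\label{eq:lam}
\end{align}
\item[Output] $(x^R,\lambda^R)$, with $R$ uniform on $\{1,\ldots,T\}$ and independent of the samples.
\end{description}
All choices are measurable functions of the samples drawn so far. Thus $(x^t,\lambda^t)$ is determined by $\xi_1,\ldots,\xi_{t-1}$, and $\E_t$ denotes expectation conditional on these samples.

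The contributions are the following.
\begin{itemize}
\item[(a)] We bound $\E\|\lambda^t\|^2$ directly (Lemmas \ref{lem:rec} and \ref{lem:mom}). The route in \cite[Lemmas 2.4--2.9]{ZLXZ} establishes a drift over $T^{1/2}$ steps, imports an exponential tail bound from \cite{YNW}, and converts the tails into moments. None of these steps is needed here. Nor are the Schur-complement proof that the subproblem is convex and the separate estimate of the step length \cite[Lemmas 3.2 and 2.2]{ZLXZ}. What remains is to sum three one-step inequalities, essentially those of \cite{ZLXZ}, which we prove in full.
\item[(b)] The same recursion gives the high-probability rates, all on one event of probability at least $1-e^{-\sqrt T}$.
\item[(c)] We correct and weaken the condition on the Slater margin (Remark \ref{rem:hyp}). The constant in our condition is sharp.
\end{itemize}

The ingredients of (a) are classical. Weighted primal-dual distances are the usual potentials for saddle-point methods \cite{Rock,NO}. Inequalities like \eqref{eq:drift} below appear in \cite[Lemma 5]{NY} and \cite[(2.14)]{ZLXZ}, where they are summed over a window. Squaring a recursion of Lindley's type \cite{Lindley} is Kingman's device from queueing theory \cite{Kingman}. Our observation is that these fit together: if the primal distance is kept in the potential, the excess of the potential obeys such a recursion, and the trivial bound on $\|\lambda^t\|$ already controls its noise.

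Section 2 bounds the multipliers and Section 3 completes the proof of the main theorem. Section 4 treats high probability, Section 5 gives two examples concerning the hypotheses, and Section 6 concludes.

\section{Properties of PMQSopt}

The assumptions on the problem are those of \cite{ZLXZ}. All constants in them are positive.
\begin{description}
\item[(A1)] The samples $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$.
\item[(A2)] The diameter of $X_0$ is at most $D_0$.
\item[(A3)] $\|G(x,\xi)\|\le\nu_g$ on $\mathcal O_0\times\Xi$.
\item[(A4)] $\|\nabla_xF(x,\xi)\|\le\kappa_f$ and $\|\nabla_xG_i(x,\xi)\|\le\kappa_g$ on $\mathcal O_0\times\Xi$ for all $i$.
\item[(A5)] Some $\widehat x\in X_0$ satisfies $g_i(\widehat x)\le-\epsilon_0$ for all $i$.
\item[(A6)] For every $\xi$, $F(\cdot,\xi)$ is $L_0$-weakly convex and $G_i(\cdot,\xi)$ is $L_i$-weakly convex on $\mathcal O_0$.
\end{description}
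Here $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. For differentiable $h$ this gives
\begin{equation}\label{eq:wc}
h(x)+\langle\nabla h(x),z-x\rangle\le h(z)+\tfrac\rho2\|z-x\|^2 .
\end{equation}
We add one condition on the Slater margin and one on the parameters.
\begin{description}
\item[(S)] $\delta:=\epsilon_0-\frac12D_0^2\max_{1\le i\le p}L_i>0$.
\item[(P)] $\sigma=T^{-3/4}$, $\alpha=\beta T^{1/4}$ and $\tau=T^{1/2}$, where $\beta\ge2(L_0+\nu_g\sum_{i=1}^pL_i)$ and $T\ge\beta^2$. Moreover $-\kappa_\Sigma I\preceq\Sigma_i^t\preceq-L_iI$ for $i=1,\ldots,p$ and a constant $\kappa_\Sigma$.
\end{description}
Conditions (A1)--(A6), (S) and (P) are in force throughout Sections 2--4.

\begin{remark}\label{rem:hyp}\rm
The parameters of \cite[Theorem 3.2]{ZLXZ} satisfy (P), since there $\beta=2(L_0+\gamma_2\sum_iL_i)+1$ with $\gamma_2=\nu_g+\kappa_gD_0+\frac12\kappa_\Sigma D_0^2$. The proof of that theorem rests on \cite[Lemma 2.5]{ZLXZ}, which assumes
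\begin{equation}\label{eq:orig}
\sqrt p\,\kappa_\Sigma D_0^2\le\epsilon_0 .
\end{equation}
As $\kappa_\Sigma\ge L_i$, this implies (S) with $\delta\ge\epsilon_0/2$. The later statements in \cite{ZLXZ}, including the theorem, print \eqref{eq:orig} without the factor $D_0^2$. The printed condition still gives $\delta\ge\epsilon_0/2$ when $D_0^2\le\sqrt p$, but in general the theorem is false under it (Section \ref{sec:ex1}). Condition (S) is a strong feasibility condition of the kind used by Boob, Deng and Lan \cite{BDL}.
\end{remark}

Put
\[
a=\alpha+\tau,\qquad \gamma_1=\nu_g+\sqrt p\,\big(\kappa_gD_0+\tfrac12\kappa_\Sigma D_0^2\big),\qquad \kappa_q=\kappa_g+\kappa_\Sigma D_0,\qquad \kappa_e=\sqrt p\,\kappa_q\gamma_1 .
\]
By (P), $\sigma\le1$ and $\sigma a\le2$. By (A2)--(A4), (P) and \eqref{eq:wc}, for $x\in X_0$ and $i=1,\ldots,p$,
\begin{equation}\label{eq:q}
\|q^t(x)\|\le\gamma_1,\qquad\|\nabla q_i^t(x)\|\le\kappa_q,\qquad q_i^t(x)\le G_i(x,\xi_t).
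\end{equation}

The first lemma says that the multipliers move slowly and that \eqref{eq:x} is a perturbed projected gradient step. The representation \eqref{eq:proj} is taken from the proof of \cite[Theorem 3.1]{ZLXZ}.

\begin{lemma}\label{lem:step}
Let $v^t=\nabla_x\mathcal L(x^t,\lambda^t;\xi_t)$. For $1\le t\le T$,
\begin{gather}
\|\lambda^{t+1}-\lambda^t\|\le\sigma\gamma_1,\qquad\|\lambda^t\|\le\nu_gT^{1/4},\label{eq:crude}\\
x^{t+1}=\Pi_{X_0}\big(x^t-a^{-1}(v^t+e^t)\big)\quad\mbox{for some $e^t$ with }\|e^t\|\le\sigma\kappa_e.\label{eq:proj}
\end{gather}
\end{lemma}
\begin{pf}
The first bound follows from \eqref{eq:q} because $[\cdot]_+$ is nonexpansive. Also $0\le\lambda^{t+1}\le[\lambda^t+\sigma G(x^{t+1},\xi_t)]_+$, so $\|\lambda^t\|$ grows by at most $\sigma\nu_g$ per step. This gives the second bound.

Let $e^t=\sum_i(\lambda_i^{t+1}-\lambda_i^t)\nabla q_i^t(x^{t+1})$, so that $\|e^t\|\le\sqrt p\,\kappa_q\|\lambda^{t+1}-\lambda^t\|\le\sigma\kappa_e$. By the choice of $\Sigma_0^t$, the gradient of the objective of \eqref{eq:x} at $x^{t+1}$ is
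\[
\nabla q_0^t(x^{t+1})+\sum_{i=1}^p\lambda_i^{t+1}\nabla q_i^t(x^{t+1})+\alpha(x^{t+1}-x^t)=v^t+e^t+a(x^{t+1}-x^t).
\]
The first-order necessary condition therefore reads
\begin{equation}\label{eq:vi}
\langle v^t+e^t+a(x^{t+1}-x^t),\,z-x^{t+1}\rangle\ge0\qquad\mbox{for all }z\in X_0,
\end{equation}
which is equivalent to \eqref{eq:proj}.
\end{pf}

The next lemma is the key step. Define the constants
\[
C=(\kappa_f+\kappa_e)D_0+\tfrac12\gamma_1^2,\qquad K=(C/\delta)^2+2D_0^2+2C,\qquad\Lambda=(K+2\nu_g^2)^{1/2},
\]
none of which depends on $T$, and the random variables
\[
V_t=\|\lambda^t\|^2+\sigma a\|x^t-\widehat x\|^2,\qquad W_t=[V_t-K]_+,\qquad m_t=2\sigma\langle\lambda^t,G(\widehat x,\xi_t)-g(\widehat x)\rangle .
\]

\begin{lemma}\label{lem:rec}
We have $W_1=0$ and $W_{t+1}\le[W_t+m_t]_+$ for $1\le t\le T$.
\end{lemma}
\begin{pf}
First, $V_1\le2D_0^2\le K$. Next, \eqref{eq:lam} and \eqref{eq:vi} with $z=\widehat x$ give
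\begin{align*}
\|\lambda^{t+1}\|^2-\|\lambda^t\|^2&\le2\sigma\langle\lambda^t,q^t(x^{t+1})\rangle+\sigma^2\gamma_1^2,\\
\|x^{t+1}-\widehat x\|^2-\|x^t-\widehat x\|^2&\le2\langle x^{t+1}-x^t,x^{t+1}-\widehat x\rangle\le2a^{-1}\langle v^t+e^t,\widehat x-x^{t+1}\rangle .
\end{align*}
Add $\sigma a$ times the second line to the first and expand $v^t$:
\[
V_{t+1}-V_t\le2\sigma C+2\sigma\sum_{i=1}^p\lambda_i^t\Big[q_i^t(x^{t+1})+\langle\nabla_xG_i(x^t,\xi_t),\widehat x-x^{t+1}\rangle\Big].
\]
By $\Sigma_i^t\preceq0$, then \eqref{eq:wc}, then (A5) and (S), the $i$th bracket is at most
\[
G_i(x^t,\xi_t)+\langle\nabla_xG_i(x^t,\xi_t),\widehat x-x^t\rangle\le G_i(\widehat x,\xi_t)+\tfrac12L_iD_0^2\le G_i(\widehat x,\xi_t)-g_i(\widehat x)-\delta .
\]
Since $\lambda^t\ge0$, we have $\sum_i\lambda_i^t\ge\|\lambda^t\|$, and so
\begin{equation}\label{eq:drift}
V_{t+1}\le V_t+2\sigma\big(C-\delta\|\lambda^t\|\big)+m_t .
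\end{equation}
If $\|\lambda^t\|\ge C/\delta$, the right side is at most $V_t+m_t$. Otherwise $V_t\le(C/\delta)^2+2D_0^2$, and the right side is at most $K+m_t$. In both cases $V_{t+1}-K\le W_t+m_t$.
\end{pf}

\begin{lemma}\label{lem:mom}
We have $\E\|\lambda^t\|^2\le\Lambda^2$ for $1\le t\le T+1$.
\end{lemma}
\begin{pf}
For $t\le T$ we have $\E_tm_t=0$. A variance is at most the second moment, so (A3) and \eqref{eq:crude} give $\E_tm_t^2\le4\sigma^2\nu_g^2\|\lambda^t\|^2\le4\nu_g^4/T$. Squaring the recursion yields
\[
\E W_{t+1}^2\le\E(W_t+m_t)^2\le\E W_t^2+4\nu_g^4/T .
\]
Hence $\E W_t^2\le4\nu_g^4$ for $t\le T+1$, and $\E\|\lambda^t\|^2\le K+\E W_t\le K+2\nu_g^2$.
\end{pf}

\section{Sample Complexities of PMQSopt}

As in \cite{ZLXZ}, stationarity is measured by the gradient of the Moreau envelope
\[
\phi^t_{1/\alpha}(x)=\min_{z\in X_0}\Big\{L(z,\lambda^t)+\frac\alpha2\|z-x\|^2\Big\}.
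\]
We use one standard fact \cite[Lemma 2.2]{DD}. For a proper closed $\rho$-weakly convex function and $\alpha>\rho$, the minimizer $y$ defining the envelope at $x$ is unique, and the gradient of the envelope at $x$ is $\alpha(x-y)$.

For $t\le T$, \eqref{eq:crude} and (P) give $L_0+\sum_i\lambda_i^tL_i\le\alpha/2$. Hence $\mathcal L(\cdot,\lambda^t;\xi)$ and $L(\cdot,\lambda^t)$ are $(\alpha/2)$-weakly convex, and $\nabla\phi^t_{1/\alpha}(x^t)=\alpha(x^t-y^t)$, where $y^t$ is the minimizer for $x=x^t$. Put
\[
M_t=\phi^t_{1/\alpha}(x^t),\qquad b_t=\kappa_f+\kappa_e+\sqrt p\,\kappa_g\|\lambda^t\|,\qquad u_t=\alpha\langle v^t-\E_tv^t,y^t-x^t\rangle .
\]
Then $\|v^t\|+\|e^t\|\le b_t$. Also $\E_tu_t=0$, because $y^t$ is determined by $(x^t,\lambda^t)$.

Each of the three residuals obeys a telescoping inequality. These are versions of Theorem 3.1 and Propositions 3.2 and 3.3 of \cite{ZLXZ}, and the proof of the first follows \cite{DD}.

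\begin{proposition}\label{prop:three}
For $1\le t\le T$ and $i=1,\ldots,p$,
\begin{align}
\|\nabla\phi^t_{1/\alpha}(x^t)\|^2&\le4a(M_t-M_{t+1}+\sigma\gamma_1\nu_g)+4\alpha\sigma\kappa_eD_0+\frac{2\alpha}{a}b_t^2+4u_t,\label{eq:one}\\
G_i(x^t,\xi_t)&\le\frac{\lambda_i^{t+1}-\lambda_i^t}{\sigma}+\frac{\kappa_qb_t}{a},\label{eq:two}\\
-\langle\lambda^t,G(x^t,\xi_t)\rangle&\le\frac{\|\lambda^t\|^2-\|\lambda^{t+1}\|^2}{2\sigma}+\frac{\sigma\nu_g^2}{2}+\frac{\kappa_f^2}{2a}.\label{eq:three}
\end{align}
\end{proposition}
\begin{pf}
Apply \eqref{eq:wc} to $\mathcal L(\cdot,\lambda^t;\xi_t)$, take $\E_t$, and use $M_t\le L(x^t,\lambda^t)$:
\begin{equation}\label{eq:angle}
\langle\E_tv^t,y^t-x^t\rangle\le L(y^t,\lambda^t)-L(x^t,\lambda^t)+\frac\alpha4\|y^t-x^t\|^2\le-\frac\alpha4\|y^t-x^t\|^2 .
\end{equation}
Now use $y^t$ as a trial point for $M_{t+1}$. By Lemma \ref{lem:step} and the nonexpansiveness of $\Pi_{X_0}$,
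\begin{align*}
M_{t+1}&\le L(y^t,\lambda^t)+\sigma\gamma_1\nu_g+\frac\alpha2\big\|y^t-x^t+a^{-1}(v^t+e^t)\big\|^2\\
&\le M_t+\sigma\gamma_1\nu_g+\frac\alpha a\langle\E_tv^t,y^t-x^t\rangle+\frac{u_t+\alpha\sigma\kappa_eD_0}{a}+\frac{\alpha b_t^2}{2a^2}.
\end{align*}
Inserting \eqref{eq:angle} and multiplying by $4a$ gives \eqref{eq:one}.

By \eqref{eq:lam} and \eqref{eq:q}, $(\lambda_i^{t+1}-\lambda_i^t)/\sigma\ge q_i^t(x^{t+1})\ge G_i(x^t,\xi_t)-\kappa_q\|x^{t+1}-x^t\|$. By \eqref{eq:proj}, $\|x^{t+1}-x^t\|\le b_t/a$. This proves \eqref{eq:two}.

Finally, compare the objective of \eqref{eq:x} at $x^{t+1}$ and at $x^t$. Since $\Sigma_0^t\succeq\tau I$,
\[
-\kappa_f\|x^{t+1}-x^t\|+\frac a2\|x^{t+1}-x^t\|^2+\frac{\|\lambda^{t+1}\|^2}{2\sigma}\le\frac{\|\lambda^t+\sigma G(x^t,\xi_t)\|^2}{2\sigma}.
\]
The first two terms sum to at least $-\kappa_f^2/(2a)$, and expanding the right side gives \eqref{eq:three}.
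\end{pf}

We can now prove the main theorem. Let $\Delta_f=f(x^1)-\inf_{X_0}f$ and $B=\kappa_f+\kappa_e+\sqrt p\,\kappa_g\Lambda$.

\begin{theorem}\label{th:main}
Under {\rm(A1)--(A6)}, {\rm(S)} and {\rm(P)}, the iterates of PMQSopt satisfy the following bounds.
\begin{itemize}
\item[{\rm(i)}] Stationarity:
\[
\frac1T\sum_{t=1}^T\E\|\nabla\phi^t_{1/\alpha}(x^t)\|^2\le\frac{4(\beta+1)(\Delta_f+\nu_g\Lambda)+4\beta\kappa_eD_0}{T^{1/2}}+\frac{4(\beta+1)\nu_g\gamma_1+2\beta B^2}{T^{1/4}}.
\]
\item[{\rm(ii)}] Constraint violation: for $i=1,\ldots,p$,
\[
\frac1T\sum_{t=1}^T\E\,g_i(x^t)=\frac1T\sum_{t=1}^T\E\,G_i(x^t,\xi_t)\le\frac{\Lambda}{T^{1/4}}+\frac{\kappa_qB}{\beta T^{1/4}+T^{1/2}}.
\]
\item[{\rm(iii)}] Complementarity violation:
\[
-\frac1T\sum_{t=1}^T\E\langle\lambda^t,g(x^t)\rangle\le\frac{\nu_g^2}{2T^{3/4}}+\frac{\kappa_f^2}{2(\beta T^{1/4}+T^{1/2})}.
\]
\end{itemize}
\end{theorem}
\begin{pf}
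Average \eqref{eq:one}--\eqref{eq:three} over $t$ and take expectations, using $\E_tu_t=0$ and $\E_tG(x^t,\xi_t)=g(x^t)$. Since $\lambda^1=0$, the telescoped terms satisfy
\begin{equation}\label{eq:tel}
M_1-M_{T+1}\le\Delta_f+\nu_g\|\lambda^{T+1}\|,\qquad\lambda_i^{T+1}-\lambda_i^1\le\|\lambda^{T+1}\|,\qquad\|\lambda^1\|^2-\|\lambda^{T+1}\|^2\le0 .
\end{equation}
Lemma \ref{lem:mom} gives $\E\|\lambda^{T+1}\|\le\Lambda$ and $(\E b_t)^2\le\E b_t^2\le B^2$. It remains to insert (P), noting for (i) that $T^{1/2}\le a\le(\beta+1)T^{1/2}$.
\end{pf}

The three left sides equal the expected residuals of the output $(x^R,\lambda^R)$, so the theorem also covers \cite[Corollary 3.1]{ZLXZ}. The next remark is not part of the proof. It checks that nothing is lost in the constants.

\begin{remark}\rm
The bounds of \cite[Theorem 3.2]{ZLXZ} are expressed through $\gamma_2$, the constant
\[
\gamma_3=\frac{4\kappa_fD_0+2D_0^2+2\nu_g^2}{\epsilon_0}+\gamma_1+\frac{\epsilon_0}4+\frac{16\gamma_1^2}{\epsilon_0}\log\frac{128\gamma_1^2}{\epsilon_0^2},
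\]
and a constant $\gamma_4\ge\gamma_3^2$. Under \eqref{eq:orig} we have $\epsilon_0/2\le\delta\le\epsilon_0\le\nu_g\le\gamma_1$. Also $\kappa_eD_0\le2\gamma_1^2$ and $\sqrt2D_0\le2D_0^2/\epsilon_0+\epsilon_0/4$. Hence
\[
\Lambda+2\gamma_1\le\frac C\delta+\delta+\sqrt2D_0+\sqrt2\nu_g+2\gamma_1\le\frac{2\kappa_fD_0+2D_0^2+10\gamma_1^2}{\epsilon_0}+\frac{\epsilon_0}4\le\gamma_3 .
\]
In (i), substitute $\Lambda\le\gamma_3$, $\kappa_e\le p\gamma_2\kappa_q$ and $B^2\le2(\kappa_f+p\gamma_2\kappa_q)^2+2p\kappa_g^2\gamma_4$. The result is the bound of \cite{ZLXZ} without its last two terms, which are positive.

For (ii), put $\bar\kappa=\kappa_g+\kappa_\Sigma D_0/2$. Then $\kappa_q\le2\bar\kappa$ and $B\le\kappa_f+\sqrt p\,\bar\kappa(\Lambda+2\gamma_1)$. So our bound is at most $\gamma_5T^{-1/4}$, where $\gamma_5=\gamma_3+2\bar\kappa\beta^{-1}[\kappa_f+\sqrt p\,\bar\kappa(\nu_g+\gamma_3)]$ is the constant of \cite{ZLXZ}.

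In (iii), deleting $T^{1/2}$ from the last denominator gives the bound of \cite{ZLXZ}.
\end{remark}

\section{High Probability Performance Analysis}

We use the maximal Azuma--Hoeffding inequality \cite{Azuma,Hoeffding}: if $\zeta_1,\ldots,\zeta_T$ are martingale differences with $|\zeta_t|\le c$, then for $r>0$
\[
\Pr\Big[\max_{k\le T}\Big|\sum_{t=1}^k\zeta_t\Big|>cr\sqrt T\Big]\le2e^{-r^2/2}.
\]
We combine it with a standard truncation; see \cite{WYN} for a similar use.

\begin{theorem}\label{th:hp}
Under the assumptions of Theorem \ref{th:main}, there are constants $K_1,K_2,K_3$, independent of $T$ and $x^1$, such that with probability at least $1-e^{-\sqrt T}$ all of the following hold:
\begin{gather*}
\frac1T\sum_{t=1}^T\|\nabla\phi^t_{1/\alpha}(x^t)\|^2\le K_1T^{-1/4},\qquad
\max_i\frac1T\sum_{t=1}^Tg_i(x^t)\le K_2T^{-1/4},\\
\frac1T\Big|\sum_{t=1}^T\langle\lambda^t,g(x^t)\rangle\Big|\le K_3T^{-1/4}.
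\end{gather*}
\end{theorem}
\begin{pf}
Let $\theta=\sqrt{2+2\log(2p+6)}$, $\bar\Lambda=\Lambda+8\theta\nu_g$ and $\bar B=\kappa_f+\kappa_e+\sqrt p\,\kappa_g\bar\Lambda$. Consider the $p+3$ martingale difference sequences
\[
m_t,\qquad u_t,\qquad\langle\lambda^t,g(x^t)-G(x^t,\xi_t)\rangle,\qquad g_i(x^t)-G_i(x^t,\xi_t)\quad(i=1,\ldots,p).
\]
When $\|\lambda^t\|\le\bar\Lambda$, their absolute values are at most $c=4\sigma\nu_g\bar\Lambda$, $8\bar B^2$, $2\nu_g\bar\Lambda$ and $2\nu_g$, respectively. For $u_t$ this uses $\alpha\|y^t-x^t\|\le4b_t$, a consequence of \eqref{eq:angle}. Multiplied by the indicator of $\{\|\lambda^t\|\le\bar\Lambda\}$, the sequences remain martingale differences. So, outside an event of probability at most $(2p+6)e^{-\theta^2\sqrt T/2}\le e^{-\sqrt T}$, all partial sums of each truncated sequence have absolute value at most $c\,\theta T^{3/4}$. Fix such an outcome.

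We show by induction that no truncation occurs. We have $\lambda^1=0$. If $k\le T$ and $\|\lambda^t\|\le\bar\Lambda$ for all $t\le k$, then unrolling Lemma \ref{lem:rec} gives
\[
\|\lambda^{k+1}\|^2\le K+W_{k+1}\le K+\max_{1\le j\le k+1}\sum_{t=j}^km_t\le\Lambda^2+8\theta\nu_g\bar\Lambda\le\bar\Lambda^2 .
\]
Thus $\|\lambda^t\|\le\bar\Lambda$ and $b_t\le\bar B$ for all $t\le T+1$, and the average of each sequence has absolute value at most $c\,\theta T^{-1/4}$.

Average \eqref{eq:one}--\eqref{eq:three} over $t$, and use \eqref{eq:tel} and $\Delta_f\le\kappa_fD_0$. This gives the first two claims and the required lower bound on $\sum_t\langle\lambda^t,g(x^t)\rangle$. For the upper bound, multiply \eqref{eq:two} by $\lambda_i^t$ and sum over $i$ and $t$. Since $2\langle\lambda^t,\lambda^{t+1}-\lambda^t\rangle\le\|\lambda^{t+1}\|^2-\|\lambda^t\|^2$, we obtain
\[
\frac1T\sum_{t=1}^T\langle\lambda^t,g(x^t)\rangle\le\frac{\bar\Lambda^2}{2T^{1/4}}+\frac{\sqrt p\,\kappa_q\bar\Lambda\bar B}{T^{1/2}}+\frac{2\theta\nu_g\bar\Lambda}{T^{1/4}},
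\]
which completes the third claim.
\end{pf}

In \cite[Theorem 4.1]{ZLXZ} the stationarity bound is stated for the residual
\[
R_{\alpha/2}(x,\lambda)=\frac\alpha2\Big[x-\Pi_{X_0}\Big(x-\frac2\alpha\nabla_xL(x,\lambda)\Big)\Big].
\]
Passing from the envelope to this residual requires more smoothness than (A1)--(A6) provide (Section \ref{sec:ex2}), so we state that hypothesis explicitly.

\begin{corollary}\label{cor:R}
Suppose also that $\nabla f$ and all $\nabla g_i$ are $\ell$-Lipschitz on $X_0$. On the event of Theorem \ref{th:hp},
\[
\frac1T\sum_{t=1}^T\|R_{\alpha/2}(x^t,\lambda^t)\|\le(1+\ell')\sqrt{K_1}\,T^{-1/8},\qquad\ell'=\ell(1+\sqrt p\,\nu_g)/\beta .
\]
\end{corollary}
\begin{pf}
By \eqref{eq:crude}, $\nabla_xL(\cdot,\lambda^t)$ is $\alpha\ell'$-Lipschitz. The optimality condition for $y^t$ can be written as $y^t=\Pi_{X_0}(2x^t-y^t-\frac2\alpha\nabla_xL(y^t,\lambda^t))$. The triangle inequality through $y^t$ and nonexpansiveness then give $\|R_{\alpha/2}(x^t,\lambda^t)\|\le(1+\ell')\alpha\|x^t-y^t\|$. Now apply the Cauchy--Schwarz inequality.
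\end{pf}

Since $e^{-\sqrt T}\le T^{-2/3}$, these rates hold at the confidence levels of \cite[Theorem 4.1]{ZLXZ}.

\section{Examples}

Both examples are deterministic, with $n=p=1$, $L_0=L_1=1$ and $\kappa_\Sigma=2$. The parameters are those of \cite[Theorem 3.2]{ZLXZ}, and $T$ is large.

\subsection{The Slater margin}\label{sec:ex1}

Let $X_0=[0,3]$, $\mathcal O_0=(-1,4)$, $F=0$ and $G(x)=c-x^2/2$ with $0<c\le1$. Then (A1)--(A6) hold with $D_0=3$, $\widehat x=3$ and $\epsilon_0=9/2-c$. The printed condition $\sqrt p\,\kappa_\Sigma\le\epsilon_0$ also holds.

Start at $x^1=0$. If $x^t=0$ and $\Sigma_1^t=-s$ with $1\le s\le2$, the derivative of the objective of \eqref{eq:x} at $x>0$ is
\[
x\Big(a+s\lambda^t-s\big[\lambda^t+\sigma(c-sx^2/2)\big]_+\Big)\ge x(a-2\sigma)>0 .
\]
Hence $x^t=0$ and $g(x^t)=c$ for all $t$, and the constraint violation does not tend to zero. So the factor $D_0^2$ cannot be dropped from \eqref{eq:orig}. Since $c$ can be arbitrarily small, the constant $\frac12$ in (S) cannot be lowered either.

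\subsection{The projected gradient residual}\label{sec:ex2}

Let $X_0=[-1,1]$, $\mathcal O_0=(-2,2)$, $F(x)=\frac67|x|^{7/6}$ and $G=-8$. Then (A1)--(A6) and \eqref{eq:orig} hold with $D_0=2$ and $\epsilon_0=8$, and $\lambda^t=e^t=0$ for all $t$.

For $x^1=(2a)^{-6/5}$ we have $f'(x^1)=2ax^1$, so \eqref{eq:proj} gives $x^{t+1}=-x^t$ for all $t$. For large $T$ the projection in $R_{\alpha/2}$ is inactive, and $|R_{\alpha/2}(x^t,0)|=(2a)^{-1/5}$ has order $T^{-1/10}$. Without a smoothness hypothesis such as that of Corollary \ref{cor:R}, this residual therefore has no $\mathcal O(T^{-1/8})$ bound uniform in $x^1$. Theorems \ref{th:main} and \ref{th:hp} need no such hypothesis.

\section{Conclusion}

The multiplier analysis of PMQSopt reduces to the recursion $W_{t+1}\le[W_t+m_t]_+$. Squaring it bounds the multipliers in mean square, and unrolling it bounds them with high probability. Three telescoping sums then give the rates. As in \cite{ZLXZ}, the constraint and complementarity measures are averages of signed quantities, and we make no claim about the averages of their positive parts.

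\end{document}
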